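\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*),font=\normalfont}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{A sharp lower bound for path-following on sections\\ of the fixed-point bundle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-following on the fixed-point bundle solves variational inequalities on a simplex without monotonicity, but the path that is proved to reach a solution goes back to its original curve after each detour. This paper asks what is needed to forget that curve. We study continuous-time methods that keep resetting the barrier parameter to one of $q$ values, computed from the current point and the current value of the map, and that move along the oriented tangents found there. On the simplex with $n$ vertices, we prove that $\lfloor n/2\rfloor$ values are necessary. If fewer values are given by continuous semialgebraic formulas, then some polynomial map keeps an open set of starting points away from all solutions, however the method switches among the values. For $n\geq4$, we also classify the rules whose values are constant multiples of the gap function, mixed with constant positive weights. Such a rule drives the gap to zero from almost every start, for every $C^2$ map, if and only if it is a quadrature formula on $[0,1]$ that is exact up to degree $n-2$. Otherwise it fails on an open set of maps. In particular, the Gauss--Legendre formula attains the lower bound.
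\end{abstract}

\tableofcontents

\section{Introduction}

Variational inequalities on a simplex include Brouwer fixed-point problems and the equilibrium problems of symmetric games. Let $\Delta\subset\R^n$ be the probability simplex and let $F:\Delta\to\R^n$ be continuous. The problem ${\rm VI}(F,\Delta)$ asks for a zero of the nonnegative function
$$\gap(\sigma)=\max_{\sigma'\in\Delta}\langle F(\sigma),\sigma-\sigma'\rangle=\sigma^\top F(\sigma)-\min_iF_i(\sigma).$$

Without monotonicity, the classical convergent methods follow a curve. Global Newton methods \cite{branin,smale} and the method of Kellogg, Li and Yorke \cite{kly} follow a level curve, and their guarantees require a start on the boundary. Probability-one homotopies \cite{cmy} and related adjustment processes \cite{herings} allow an interior start, which they must remember because it defines the curve.

Sun \cite{sun} assembles the log-barrier curves of all starting points into one space, the fixed-point bundle. Its fiber over $\sigma$ is a line of barrier vectors $\mu$, and a jump along the fiber changes the curve without changing $\sigma$. This is used to avoid singular points. The path constructed in \cite[Section 5.2]{sun} returns to its original curve after each detour, and this is why it reaches a solution. The implementations in \cite{sun,sun2} do not return. It is therefore natural to ask whether the guarantee can be extended to methods that give up the curve altogether and keep recomputing the barrier parameter from the current point, as interior-point methods do when they tie it to the duality gap.

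Several lower bounds are known for methods without memory. Saari and Simon \cite{saarisimon}, whose work is closest in spirit to ours, show that a universally effective price mechanism needs nearly all entries of the Jacobian. Saari \cite{saari} excludes fixed discrete-time mechanisms that use finitely many derivatives, and Hart and Mas-Colell \cite{hart} exclude uncoupled game dynamics. Milionis et al.\ \cite{mpps} obstruct a strong form of convergence from every start; see \cite{bpp,wang} for later work on updates computed from the description of a game. These results do not decide our question, because the methods below use the whole Jacobian, run in continuous time, and may fail on a null set. The resource we count is the number of points that a method uses on each fiber.

We call a continuous formula that selects a positive barrier vector from $\sigma$ and $F(\sigma)$ a section. The first result is that $\lfloor n/2\rfloor$ sections are necessary. For any shorter list of semialgebraic sections, there is a polynomial map with an open set of starting points from which no switching strategy approaches a solution, even one that knows the map (Theorem~\ref{thm_switch}). If the sections are distinct and are mixed with positive weights computed from $\sigma$ and $F(\sigma)$, then, under a mild differentiability assumption, the failure occurs on an open set of maps that contains quadratic ones (Theorem~\ref{thm_feedback}).

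The second result concerns the sections $\one^\top\mu=\gap(\sigma)/u_j$ with constants $u_j\in(0,1)$, mixed with constant weights $\omega_j>0$ of sum one. For $n\geq4$, such a rule drives the gap to zero from almost every start, for every $C^2$ map, exactly when
\begin{equation}\label{equ_quad}
\sum_j\omega_ju_j^k=\frac1{k+1}\qquad\text{for }k=0,\dots,n-2
\end{equation}
(Theorem~\ref{thm_class}). Thus Gauss--Legendre quadrature attains the lower bound, and for odd $n\geq5$ no other rule of this form does. A single multiple of the gap is enough on the triangle and in no higher dimension.

The sufficiency of \eqref{equ_quad} is a short combination of known tools, namely the determinant identity behind the analytic proofs of Brouwer's theorem \cite{rogers,evans} and Rantzer's volume criterion \cite{rantzer}. The main work is in the counterexamples. The first is a field of straight lines whose focal points are placed according to the sections. The second is a thin closed tube in which the method obeys a variant of the bicycle equation \cite{levi}.

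The lower bounds do not cover sections computed from the Jacobian, or methods that carry the barrier parameter along a curve over long distances. In particular, we do not claim that the implementation in \cite{sun} fails.

Section 2 defines the methods. Section 3 proves the lower bound, and Section 4 shows that it is attained. Section 5 proves the classification, and Section 6 concludes.

Throughout, $n\geq2$ and $m=n-2$. We write $\Delta^\circ$ for the relative interior of $\Delta$, and we set $H=\{y\in\R^n\mid\one^\top y=0\}$ and $H_i=\{y\in H\mid y_i=0\}$, so that $\dim H_i=m$. Open sets, volumes and derivatives refer to the affine hull of $\Delta$. The operations $a\circ b$ and $a/b$ act on each component, $\adj$ is the adjugate, and $e_i$ is the $i$-th vertex. All maps $F$ are of class $C^2$.

\section{Path-following on sections}

\subsection{The bundle and its tangents}

We first recall the objects of \cite{sun} in convenient coordinates. Put
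$$g(\sigma)=\sigma\circ\left(F(\sigma)-(\sigma^\top F(\sigma))\one\right)\in H,$$
which is denoted $\tilde\mu(\sigma)$ in \cite{sun}. On $\Delta^\circ$, every $H$-valued field $g$ arises in this way, from $F=g/\sigma$, and $\gap(\sigma)=\max_i(-g_i/\sigma_i)$. The interior solutions are the zeros of $g$. Let $\Omega$ be the set of points of $\Delta^\circ$ that are not solutions.

The fiber over $\sigma\in\Omega$ consists of the vectors $\mu=g(\sigma)+s\sigma$, where $s=\one^\top\mu$. We have $\mu>0$ exactly when $s>\gap(\sigma)$, so the positive part of the fiber has the coordinate
$$t=1/s\in(0,T(\sigma)),\qquad T(\sigma)=1/\gap(\sigma).$$
The curve with starting point $\sigma_{\rm init}$ is given by $\mu/s=\sigma_{\rm init}$, that is, by $\sigma+tg(\sigma)=\sigma_{\rm init}$. Regard the derivative $Dg$ as a linear map of $H$. Then the curve has the tangent
\begin{equation}\label{equ_tangent}
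\dot\sigma=X(\sigma,t):=-\adj(I+tDg)\,g,\qquad \dot t=\det(I+tDg).
\end{equation}

The map $Dg$ has the same characteristic polynomial as the matrix $J(\sigma)$ of \cite[Section 4.2]{sun} restricted to $\ker\sigma^\top$. Hence \eqref{equ_tangent} carries the orientation prescribed there: $\one^\top\mu$ decreases where the determinant is positive and increases where it is negative. A point of the bundle is singular if this determinant vanishes, and a solution $\sigma^\star$ is nonsingular if $\det Dg(\sigma^\star)\neq0$.

\subsection{Sections and rules}

A \emph{section} is a continuous function $\tau(\sigma,f)$ on $\Delta^\circ\times(\R^n\setminus\R\one)$ such that
$$0<\tau(\sigma,f)<1/(\sigma^\top f-\min_if_i).$$
For every map $F$, it selects the point $t=\tau(\sigma,F(\sigma))$ on each fiber. Given $q\geq1$ sections, a \emph{trajectory} is a locally absolutely continuous curve in $\Omega$ satisfying
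\begin{equation}\label{equ_rule}
\dot\sigma=\sum_{j=1}^q\omega_j\,X\bigl(\sigma,\tau_j(\sigma,F(\sigma))\bigr),\qquad\omega_j\geq0.
\end{equation}
This includes the use of one section at a time, as well as mixtures. We consider three ways of choosing the weights, in decreasing generality.
\begin{enumerate}
\item Under \emph{arbitrary switching}, the $\omega_j$ are any locally integrable nonnegative functions of time. They may be chosen with full knowledge of $F$.
\item In a \emph{feedback rule}, $\tau_1<\dots<\tau_q$, and the $\omega_j$ are positive continuous functions of $(\sigma,f)$, evaluated at $f=F(\sigma)$. All $\tau_j$ and $\omega_j$ are $C^1$ wherever $f$ has a unique smallest entry. We then write $V(\sigma)$ for the right-hand side of \eqref{equ_rule}.
\item A \emph{proportional rule} is a feedback rule with $\tau_j=u_j/\gap$, where $0<u_1<\dots<u_q<1$ and the $\omega_j$ are constants, and $\sum_j\omega_j=1$.
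\end{enumerate}

A feedback rule is \emph{convergent} if, for every $C^2$ map $F$ and almost every start in $\Omega$, the gap tends to zero along every maximal trajectory. A method is \emph{trapped on $F$} if there is a compact set $K\subset\Omega$ that contains every trajectory issuing from some nonempty open set. The gap is bounded away from zero on $K$, so a rule that is trapped on some map is not convergent.

\section{The lower bound}

With the methods defined, we construct traps for fewer than $\lfloor n/2\rfloor$ sections. The condition $q<\lfloor n/2\rfloor$ is equivalent to $2q\leq m$. It allows a polynomial of degree at most $m$ to have a double root at $q$ prescribed points.

\subsection{Maps with an invariant axis}

Let $b=(0,1,\dots,1)/(n-1)$, $v=b-e_1$ and $p(r)=e_1+rv$. The axis $p(r)$ runs from the first vertex to the center of the opposite facet. Every point has unique coordinates
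$$\sigma=p(r)+z,\qquad r=1-\sigma_1,\quad z\in H_1.$$
Block matrices refer to $H=\R v\oplus H_1$, and we identify $H_1$ with $\R^m$ by an orthonormal basis.

For $0<r<1$, the value $f(r)=v/p(r)$ of the map at $p(r)$ gives $g=v$ and $T=1-r$. Its first entry is negative and its other entries are positive. Each section therefore determines a function
\begin{equation}\label{equ_anchor}
a_j(r)=r+\tau_j(p(r),f(r)),\qquad r<a_j(r)<1.
\end{equation}
Here $p(a_j(r))$ is the starting point of the curve that the $j$-th section selects.

\begin{lemma}\label{thm_axis}
\begin{enumerate}
\item If $g=v+P(r)z$ for a smooth $m\times m$ matrix function $P$, then
$$X(\sigma,t)=-\det(I+tP)\,g+t\adj(I+tP)(P'+P^2)z.$$
\item Multiplying any field $g$ by a smooth scalar function $\ell$ replaces $X(\sigma,t)$ by $\ell X(\sigma,\ell t)$.
\item Let $h$ be a real polynomial of degree at most $m$ with $h(r_0)=1$. There is a real matrix $P_0$, depending affinely on $h$, such that $A(r)=I+(r-r_0)P_0$ has determinant $h(r)$. Where $h(r)\neq0$, the function $P=P_0A^{-1}$ satisfies
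$$P'+P^2=0,\qquad\det(I+tP(r))=h(r+t)/h(r),$$
and $\xi=A(r)^{-1}z$ is constant along the field $v+P(r)z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have
$$I+tDg=\begin{pmatrix}1&0\\tP'z&I+tP\end{pmatrix}.$$
For small $t$, solving this triangular system gives $(I+tDg)^{-1}g=g-t(I+tP)^{-1}(P'+P^2)z$. Multiplying by $-\det(I+tP)$ gives the formula, which is polynomial in $t$ and so holds for all $t$.

(ii) We have $D(\ell g)=\ell Dg+g\nabla\ell^\top$. By Cramer's rule, adding multiples of $g$ to the columns of a matrix $M$ does not change $\adj(M)g$.

(iii) Write $h(r_0+t)=1+h_1t+\dots+h_mt^m$, and let $-P_0$ be the companion matrix of $y^m+h_1y^{m-1}+\dots+h_m$. Then $\det A=h$. The remaining claims follow from $A'=P_0$ and $I+tP(r)=A(r+t)A(r)^{-1}$.
\end{proof}

In case (iii), the integral curves of $g$ are straight lines, and the tangents $X(\sigma,t)$ at all points of a fiber are parallel to them. A fiber jump can change the speed and the sense of the motion, but it cannot change the line.

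\subsection{A trap for every switching strategy}

It remains to choose $h$ so that all sections point inward at both ends of a short segment.

\begin{theorem}[Lower bound]\label{thm_switch}
Let $\tau_1,\dots,\tau_q$ be semialgebraic sections with $q<\lfloor n/2\rfloor$. Then \eqref{equ_rule} with arbitrary switching is trapped on a polynomial map. It is also trapped on a $C^\infty$ map whose variational inequality has exactly one solution, which is nonsingular.
\end{theorem}
\begin{proof}
Each $a_j$ is semialgebraic, so it is constant or strictly monotone on some interval ending at $1$ \cite[Chapter 3]{dries}. By \eqref{equ_anchor}, it must be strictly increasing there. Fix $r_1$ in the interior of all these intervals. For $r_2>r_1$ close enough to $r_1$, none of the numbers $a_i(r_1)$ belongs to the compact set $[r_1,r_2]\cup\{a_1(r_2),\dots,a_q(r_2)\}$. Hence, for small $\epsilon>0$, the polynomial $h(y)=\prod_i(y-a_i(r_1))^2-\epsilon$ satisfies
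\begin{equation}\label{equ_signs}
h>0\text{ on }[r_1,r_2],\qquad h(a_j(r_1))<0<h(a_j(r_2))\quad\text{for all }j.
\end{equation}
Its degree is $2q\leq m$. Rescale it so that $h(r_1)=1$, and take $A$, $P$ and $\xi$ from Lemma~\ref{thm_axis}(iii) with $r_0=r_1$.

Let $\ell(\sigma)=\ell_0(r)h(r)\prod_i\sigma_i$. Here $\ell_0$ is a polynomial, positive on $[r_1,r_2]$, such that $\ell(p(r))$ has value $1$ and derivative $0$ at $r_1$ and $r_2$. It is obtained by approximating $1/(h(r)\prod_ip_i(r))$ in $C^1[r_1,r_2]$ and correcting the end data with a small cubic. Define
$$g=\ell\cdot(v+P(r)z),\qquad F=g/\sigma.$$
Since $hP=P_0\adj A$, the map $F$ is polynomial. Where $h(r)>0$, Lemma~\ref{thm_axis} gives
\begin{equation}\label{equ_line}
X(\sigma,t)=-\frac{h(r+t\ell)}{h(r)}\,g.
\end{equation}

Let $K=\{r_1\leq r\leq r_2,\ \|\xi\|\leq\delta\}$. For small $\delta>0$, it is a compact subset of $\Omega$ with nonempty interior. By \eqref{equ_line}, $\xi$ is constant along every trajectory near $K$. At $p(r_k)$, for $k=1,2$, we have $\ell=1$ and $F=f(r_k)$, so the tangent of the $j$-th section has $r$-component $-h(a_j(r_k))/h(r_k)$. By \eqref{equ_signs}, this is positive for $k=1$ and negative for $k=2$. For small $\delta$, the same signs hold in neighborhoods of the two end faces of $K$. Thus $r$ is nondecreasing near the face $r=r_1$ and nonincreasing near the face $r=r_2$, whatever the weights. No trajectory leaves $K$.

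On the axis segment we have $F=\ell f(r)$ with $\ell>0$. After decreasing $\delta$, we therefore have $F_1<F_i$ for all $i>1$ on a neighborhood of $K$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in this neighborhood and equal to $1$ near $K$. The map
\begin{equation}\label{equ_glue}
\hat F=\chi F+(1-\chi)(\one-e_1)
\end{equation}
has the same trap, and $\hat F_1<\hat F_i$ on all of $\Delta$. Its only solution is $e_1$, where $Dg$ has the positive eigenvalues $\hat F_i(e_1)-\hat F_1(e_1)$, $i>1$.
\end{proof}

The proof restricts $t$ only near the end faces, and only by strict inequalities. The trap therefore also holds paths that follow a curve between consecutive jumps, as long as $t$ stays within a small enough tolerance of one of the sections. Moreover, since $\nabla\ell^\top v=0$ at $p(r_k)$, we have $\det(I+\tau_jDg)=h(a_j(r_k))/h(r_k)\neq0$ there. So the trap also holds a method that may jump anywhere on the fiber whenever one of these determinants falls below a small enough threshold in absolute value. The tolerance and the threshold depend on the sections.

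\subsection{Traps that survive perturbation}

Theorem~\ref{thm_switch} uses exactly straight lines. For feedback rules, we now bend them so that the trap attracts. Let $\omega_j(r)=\omega_j(p(r),f(r))$, and define on the polynomials of degree at most $m$ the functionals
$$\Lambda_r(h)=\sum_j\omega_j(r)h(a_j(r)),\qquad\Lambda'_r(h)=\frac{d}{dr}\Lambda_r(h).$$

\begin{lemma}\label{thm_sink}
Suppose that, for a feedback rule and some $r_0\in(0,1)$, the functionals $h\mapsto h(r_0)$, $\Lambda_{r_0}$ and $\Lambda'_{r_0}$ are linearly independent. Then the rule is trapped on all maps in a $C^2$-open set. This set contains a quadratic map. It also contains a polynomial map with exactly one solution, which is nonsingular.
\end{lemma}
\begin{proof}
We first choose $h$. Write $t_j=a_j(r_0)-r_0$, $\omega_j=\omega_j(r_0)$ and $M_k=\sum_j\omega_jt_j^k$. On the affine space $\mathcal Q=\{h\mid h(r_0)=1,\ \Lambda_{r_0}(h)=0\}$, the function $\Lambda'_{r_0}$ is nonconstant, so it is positive on a nonempty open subset. With $P_0$ as in Lemma~\ref{thm_axis}(iii), put
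$$B=\sum_j\omega_jt_j\adj(I+t_jP_0).$$

Suppose $q\geq2$. The function $\det B$ is a polynomial on $\mathcal Q$. At the element $h(r_0+t)=1-tM_0/M_1$, the eigenvalues of $P_0$ are $-M_0/M_1,0,\dots,0$. Triangularizing $P_0$ gives
$$\det B=M_1(M_1-M_0M_2/M_1)^{m-1}.$$
This is nonzero by the strict Cauchy--Schwarz inequality, because the $t_j$ are distinct. So we can choose $h\in\mathcal Q$ with $\gamma:=\Lambda'_{r_0}(h)>0$ and $B$ invertible.

If $q=1$, choose any $h\in\mathcal Q$ with $\gamma:=\Lambda'_{r_0}(h)>0$. Then $h(a_1)=0$ and $\gamma=\omega_1a_1'h'(a_1)$ at $r_0$. Thus $t_1$ is a simple root of $\det(I+tP_0)$, the matrix $I+t_1P_0$ has rank $m-1$, and $B$ has rank one.

Next we construct a rest point. Near $p=p(r_0)$, let
$$P(r)=P_0-(r-r_0)(P_0^2+\epsilon B^\top),\qquad g=v+P(r)z,\qquad F=g/\sigma.$$
On the axis $F=f(r)$, so $V$ is $C^1$ near $p$. By Lemma~\ref{thm_axis}(i), $V(p)=-\Lambda_{r_0}(h)v=0$. The $H_1$-component of $V$ is a matrix times $z$, and this matrix equals $-\epsilon BB^\top$ at $p$. For $\epsilon=0$, the function $P$ agrees to first order with $P_0A^{-1}$, for which the motion on the axis is $\dot r=-\Lambda_r(h)/h(r)$. Hence $DV(p)$ is block triangular with diagonal blocks
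$$-\gamma+O(\epsilon)\qquad\text{and}\qquad-\epsilon BB^\top.$$
Fix a small $\epsilon>0$. For $q\geq2$, all eigenvalues of $DV(p)$ are negative. For $q=1$, two are negative and the rest are zero.

In both cases we can write $V=Y\phi$ near $p$, with a matrix function $Y$ and a vector function $\phi$ of class $C^1$, so that $\phi(p)=0$ and all eigenvalues of $(D\phi\,Y)(p)$ are negative. For $q\geq2$, take $\phi=V$ and $Y=I$. For $q=1$, the coordinates of $X$ are signed maximal minors of the $(n-1)\times n$ matrix $[\,I+\tau_1Dg\mid g\,]$, which has rank $n-2$ at $p$. Fix a submatrix of order $n-2$ that is invertible at $p$, and let $\phi\in\R^2$ be its Schur complement. Row operations turn the remaining row into $(0,\dots,0,\phi_1,\phi_2)$, up to the order of the columns, and expansion along this row gives $V=Y\phi$. The $2\times2$ matrix $D\phi\,Y$ has the same nonzero eigenvalues at $p$ as $YD\phi=DV$, as required.

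The same formulas define $Y$ and $\phi$ for nearby maps, and these depend continuously in $C^1$ on $F\in C^2$. Along trajectories, $\dot\phi=(D\phi\,Y)\phi$. Thus there are a closed ball $K$ about $p$, an inner-product norm $|\cdot|$ and constants $c,L>0$ such that, for all maps $C^2$-close to $F$, we have $K\subset\Omega$ and
$$\tfrac{d}{d\lambda}|\phi|^2\leq-2c|\phi|^2,\qquad\|V\|\leq L|\phi|\qquad\text{on }K,$$
where $\lambda$ is time. A trajectory starting at $\sigma_0$ travels at most $L|\phi(\sigma_0)|/c$ before leaving $K$. If $\sigma_0$ is close to $p$ and the map is close to $F$, this is less than the distance from $\sigma_0$ to $\partial K$. So the trajectory never leaves.

Finally, the argument applies to every map with the same second-order Taylor polynomial at $p$. One such map is that polynomial itself. Another is obtained by the gluing \eqref{equ_glue} near $p$. A $C^2$-close polynomial approximation of the latter still has its first entry strictly smallest on $\Delta$, so $e_1$ is its only solution and is nonsingular.
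\end{proof}

\begin{theorem}\label{thm_feedback}
Every feedback rule with $q<\lfloor n/2\rfloor$ satisfies the conclusion of Lemma~\ref{thm_sink}. In particular, it is trapped on a nonempty $C^2$-open set of maps.
\end{theorem}
\begin{proof}
By \eqref{equ_anchor}, $a_1$ is not constant, so $a_1'(r_0)\neq0$ for some $r_0$. Since $2q+1\leq m+1$, Hermite interpolation shows that the functionals $h(r_0)$, $h(a_j(r_0))$ and $h'(a_j(r_0))$, $j=1,\dots,q$, are independent. The functional $\Lambda_{r_0}$ is a nonzero combination of the $h(a_j(r_0))$ alone, whereas $\Lambda'_{r_0}$ contains $h'(a_1(r_0))$ with coefficient $\omega_1a_1'\neq0$. Thus Lemma~\ref{thm_sink} applies.
\end{proof}

\section{Quadrature rules attain the bound}

Having shown that fewer than $\lfloor n/2\rfloor$ sections fail, we show that this number suffices. The tangent $X(\sigma,t)$ is a polynomial of degree at most $m$ in $t$. A rule satisfying \eqref{equ_quad} therefore computes its exact average over the positive part of the fiber.

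\begin{theorem}\label{thm_suff}
Every proportional rule satisfying \eqref{equ_quad} is convergent. In particular, this holds for the Gauss--Legendre formula on $[0,1]$ with $\lfloor n/2\rfloor$ nodes.
\end{theorem}
\begin{proof}
We use two positive multiples of $V$, which have the same oriented orbits in $\Omega$:
\begin{equation}\label{equ_UW}
U=TV=\int_0^{T}X(\sigma,t)\,dt,\qquad W=\gap^mV=-\sum_j\omega_j\adj(\gap\cdot I+u_jDg)\,g.
\end{equation}
The last formula defines a Lipschitz field on all of $\Delta$. On the facet $\sigma_i=0$ we have $g\in H_i$. Hence $Dg$ preserves $H_i$ there, and so do the adjugates, which are polynomials in $Dg$. It follows that $W_i=0$ on this facet, and thus
\begin{equation}\label{equ_face}
|W_i(\sigma)|\leq L\sigma_i\quad\text{on }\Delta
\end{equation}
for some constant $L$.

The field $U$ is locally Lipschitz on $\Omega$, and we compute its divergence. The Piola identity states that the columns of $\adj D\Phi$ are divergence-free for every $C^2$ map $\Phi$ \cite[Section 8.1.4]{evans}. For $\Phi=\sigma+tg$, it gives
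$$\dv_\sigma X=-\tr\bigl(\adj(I+tDg)Dg\bigr)=-\partial_t\det(I+tDg).$$
Let $R=\sigma+Tg$, the point where the ray from $\sigma$ in direction $g$ leaves $\Delta$. Wherever $T$ is differentiable,
$$\dv U=1-\det(I+TDg)-\nabla T^\top\adj(I+TDg)g=1-\det DR.$$
At such a point, some coordinate $R_i$ attains its minimum value $0$, so $\det DR=0$. Thus $\dv U=1$ almost everywhere.

Let $C$ be a compact set of starting points whose $U$-trajectories exist in $\Omega$ on $[0,\lambda]$. Near these trajectories, the mollifications of $U$ have divergence $1$ and converge uniformly to $U$. A fine enough mollification therefore has a time-$\lambda$ flow that maps $C$ into $\Delta$ and multiplies volume by $e^\lambda$. Hence $\vol C\leq e^{-\lambda}\vol\Delta$, and almost every $U$-trajectory has a finite lifetime.

Suppose that the gap does not tend to zero along a trajectory with finite lifetime. Then the trajectory accumulates at a point $\bar\sigma\in\Delta$ with positive gap. Since $U=W/\gap^{m+1}$ is bounded near $\bar\sigma$, it converges to $\bar\sigma$. By \eqref{equ_face}, no coordinate can reach zero in finite time there. So $\bar\sigma\in\Omega$ and the trajectory can be extended, which is a contradiction.

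The Gauss--Legendre formula with $q$ nodes has positive weights, has its nodes in $(0,1)$, and is exact up to degree $2q-1$ \cite{szego}. For $q=\lfloor n/2\rfloor$, this degree is at least $n-2$.
\end{proof}

For $n\geq3$, the exceptional null set cannot be removed: in Lemma~\ref{thm_axis}(i), a constant matrix $P$ with $\det(I+tP)=1-4t$ makes $p(1/2)$ a rest point that is not a solution. Outside the null set, a discretization has the same kind of guarantee as the method of \cite{sun}.

\begin{proposition}
Assume \eqref{equ_quad}, and let $\sigma_{k+1}=\sigma_k+\eta W(\sigma_k)$. For every $C^2$ map $F$, almost every $\sigma_0\in\Omega$ and every $\zeta>0$, the iterates stay in $\Delta^\circ$ and reach $\gap\leq\zeta$ if $\eta>0$ is small enough. If all solutions are nonsingular, they converge linearly to a solution for small enough $\eta$. The bounds on $\eta$ depend on $F$ and $\sigma_0$, and in the first claim also on $\zeta$.
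\end{proposition}
\begin{proof}
By \eqref{equ_face}, the iterates stay in $\Delta^\circ$ when $\eta L<1$. The gap tends to zero along almost every $W$-trajectory, and Euler's method converges on bounded time intervals. This proves the first claim.

Nonsingular solutions are isolated zeros of $g$. If all solutions are nonsingular, there are finitely many, and the trajectory converges to one of them, $\sigma^\star$. By \eqref{equ_UW} and \eqref{equ_quad} with $k=m$,
$$W(\sigma)=-\frac{\det Dg(\sigma^\star)}{n-1}(\sigma-\sigma^\star)+O(\|\sigma-\sigma^\star\|^2).$$
The determinant is positive, since otherwise $\sigma^\star$ would repel the trajectory. On a ball about $\sigma^\star$ that does not depend on $\eta$, each step then multiplies the distance to $\sigma^\star$ by at most $1-c\eta$, with $c>0$. The iterates enter this ball when $\eta$ is small.
\end{proof}

\section{Classification of proportional rules}

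The previous section showed that \eqref{equ_quad} is sufficient. We now prove that it is necessary, however many sections the rule has. Throughout this section, $n\geq4$. For a proportional rule, put
$$\kappa=\frac{\sum_j\omega_ju_j^m}{\sum_j\omega_ju_j^{m-1}}\in(0,1),\qquad\beta=\frac1\kappa-1>0.$$

\subsection{Reduction to one parameter}

\begin{lemma}\label{thm_moments}
If a proportional rule does not satisfy the hypothesis of Lemma~\ref{thm_sink}, and $\beta=1/m$, then it satisfies \eqref{equ_quad}.
\end{lemma}
\begin{proof}
Here $1-a_j(r)=(1-u_j)(1-r)$. Fix $r_0$, and let $c_k=\sum_j\omega_j(1-u_j)^k>0$. On the basis $((1-y)/(1-r_0))^k$, $0\leq k\leq m$, the three functionals take the values $1$, $c_k$ and $-kc_k/(1-r_0)$. The last two are independent, so the first is a combination of them. Since $c_0=1>c_1$, this means that for some $\alpha>0$,
$$c_k=\frac{\alpha}{\alpha+k}=\int_0^1(1-u)^k\,\alpha(1-u)^{\alpha-1}\,du\qquad(0\leq k\leq m).$$
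So the rule is exact up to degree $m$ for the weight $\alpha(1-u)^{\alpha-1}$. The $k$-th moment of this weight is $k!/((\alpha+1)\cdots(\alpha+k))$, which gives $\kappa=m/(\alpha+m)$ and $\beta=\alpha/m$. If $\beta=1/m$, then $\alpha=1$ and the weight is constant.
\end{proof}

It remains to exclude $\beta\neq1/m$. The traps so far lie in a region where one entry of $F$ is always the smallest. The next trap makes the smallest entry change.

\subsection{A contracting loop}

For $x\in\Delta^\circ$ and $z\in H_1$, put
$$g=v+z,\qquad T=1/\max_i(-g_i/x_i),\qquad R=x+Tg\in\partial\Delta.$$
Since $g_1=-1$, the function $T$ is positive and locally Lipschitz. Along a piecewise smooth curve $x(\theta)$, we transport $z$ by
\begin{equation}\label{equ_bike}
z'=-\frac{x'+x_1'g}{\kappa T}.
\end{equation}
The right-hand side lies in $H_1$, and the equation says that $x'+\kappa Tg'$ is parallel to $g$. This is the no-slip condition for a bicycle of variable length, with front wheel $x$ and rear wheel $x+\kappa Tg$. The monodromy of a bicycle of constant length is studied in \cite{levi}; we use no result from there.

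\begin{lemma}\label{thm_loop}
If $\beta\neq1/m$, there are a smooth embedded closed curve $x:\R/\mathbb Z\to\Delta^\circ$ and a closed ball $\mathcal B\subset H_1$ that the period map of \eqref{equ_bike} sends into its interior.
\end{lemma}
\begin{proof}
We first study the transport while $R$ stays in one facet. Let $\mathcal R_i$ be the set of states $(x,z)$ for which $R_i$ is the only zero coordinate of $R$. Since $g=(R-x)/(x_1-R_1)$, the pair $(x,R)$ is a smooth coordinate system on $\mathcal R_i$. Its range is the convex set of pairs with $x\in\Delta^\circ$, $R$ in the open $i$-th facet, and $R_1<x_1$. By \eqref{equ_bike}, $R'+\beta x'$ is parallel to $R-x$. As $R_i'=0$, we obtain
\begin{equation}\label{equ_facet}
R'=-\beta x'-\beta\frac{x_i'}{x_i}(R-x).
\end{equation}
Consequently, for a variation $\delta R$ of the solution along a fixed curve $x$,
\begin{equation}\label{equ_scale}
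x_i^\beta\,\delta R\quad\text{is constant in }\mathcal R_i.
\end{equation}

The admissible velocities in \eqref{equ_facet} are $Y_y=(y,-\beta y-\beta(y_i/x_i)(R-x))$ with $y\in H$. If $y_i=0$ and $\bar y_i=1$, then
$$[Y_y,Y_{\bar y}]=\bigl(0,\beta(1+\beta)y/x_i\bigr).$$
So these fields and their brackets span the tangent space everywhere. By the Chow--Rashevskii theorem \cite[Chapter 5]{agrachev}, on a connected manifold with this property any two points are joined by finitely many integral arcs of the fields. Hence any two states in $\mathcal R_i$ are joined within $\mathcal R_i$ by a solution of \eqref{equ_bike} with piecewise smooth $x$.

Next we cross between facets. Consider a state at which $R_1=R_j=0$, with $j\neq1$, and the other coordinates of $R$ are positive. Nearby, $\mathcal R_1$ and $\mathcal R_j$ are the sets where $\psi=g_1/x_1-g_j/x_j$ is negative and positive, respectively. At this state $g_1/x_1=g_j/x_j=-1/T$, and \eqref{equ_bike} gives
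$$\psi'=-\frac\beta T\left(\frac{x_1'}{x_1}-\frac{x_j'}{x_j}\right).$$
A short solution arc through the state can therefore cross transversally in either direction.

Along a solution with finitely many such crossings, the right-hand side of \eqref{equ_bike} is locally Lipschitz in $z$, and it is differentiable in $z$ at all but finitely many times. By Gronwall's inequality and dominated convergence, the end value of $z$ is differentiable with respect to the initial value at this solution, and the variation $\delta z$ is a continuous solution of the linearized equation. In $\mathcal R_i$ we have $\delta R=T\,\Pi_i\delta z$, where $\Pi_i$ projects $H$ onto $H_i$ along $g$. Thus $\delta R$ is replaced by $\Pi_i\delta R$ when the solution enters $\mathcal R_i$.

We now build closed solutions. Fix a base state in $\mathcal R_1$, a number $\rho>0$ and an index $j\geq2$. Let $R^j$ be the center of the face $\{R_1=R_j=0\}$, and let $\bar x=\one/n$. Let $\hat x\in\Delta^\circ$ satisfy $\hat x_j/\hat x_1=\rho$ and $\hat x_k=1/n$ for $k\neq1,j$. By the two previous steps, there is a solution that leaves the base state, enters $\mathcal R_j$ at $(\bar x,R^j)$, re-enters $\mathcal R_1$ at $(\hat x,R^j)$, and returns to the base state, with no other crossing. The scalar factors from \eqref{equ_scale} multiply to
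$$\left(\frac{\bar x_j\hat x_1}{\bar x_1\hat x_j}\right)^\beta=\rho^{-\beta}.$$

Both projections fix $H_1\cap H_j$. Both also preserve its orthogonal complement in $H$, because that complement contains $R^j-\bar x$ and $R^j-\hat x$. So the unit normal $\nu_j=(e_j-b)/\|e_j-b\|$ to $H_1\cap H_j$ in $H_1$ is an eigenvector of their composition. For $y\in H_1$, the first projection produces a vector with first coordinate $-y_j\bar x_1/\bar x_j=-y_j$. The second then produces a vector with $j$-th coordinate $y_j\hat x_j/\hat x_1=\rho y_j$. The eigenvalue is therefore $\rho$, and the closed solution acts on variations by
$$L_j=\rho^{-\beta}\left(I+(\rho-1)\nu_j\nu_j^\top\right).$$

Concatenate these closed solutions for $j=2,\dots,n$. On $H_1$ we have $\sum_j(e_j-b)(e_j-b)^\top=I$, and $\|e_j-b\|^2=m/(m+1)$. Hence the derivative of the period map at its fixed point is
$$L_n\cdots L_2=I+(m+1)\left(\frac1m-\beta\right)(\rho-1)I+O\left((\rho-1)^2\right).$$
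For $\rho$ close to $1$ on the appropriate side, its norm is less than one. A small closed ball $\mathcal B$ about the fixed point is then mapped into its interior.

Finally, \eqref{equ_bike} is linear in $x'$ with locally Lipschitz coefficients. By Gronwall's inequality, the last property persists when $x$ is perturbed slightly in the uniform norm and $x'$ is perturbed slightly in $L^1$. So we may smooth the curve. Embeddings are $C^1$-dense among smooth closed curves in dimension $n-1\geq3$ \cite[Chapter 2]{hirsch}, so we may also take it to be embedded.
\end{proof}

\subsection{From the loop to a trap}

The curve $x$ in Lemma~\ref{thm_loop} was chosen freely. We force the rule to follow it by making $g$ vary rapidly across a thin tube.

\begin{proposition}\label{thm_tube}
A proportional rule with $\beta\neq1/m$ is trapped on all maps in a nonempty $C^1$-open set.
\end{proposition}
\begin{proof}
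Take $x$ and $\mathcal B$ from Lemma~\ref{thm_loop}. Choose $Z$ so that all solutions of \eqref{equ_bike} starting in $\mathcal B$ satisfy $\|z\|<Z$ during one period. The normal bundle of $x$ is orientable, hence trivial. So there are smooth periodic linear maps $N(\theta):H_1\to H$ with $\det[\,x'\mid N\,]<0$ in the splitting $H=\R v\oplus H_1$. For small $\epsilon>0$,
$$\Psi(\theta,z)=x(\theta)+\epsilon N(\theta)z$$
embeds $(\R/\mathbb Z)\times\{\|z\|\leq Z+1\}$ in $\Delta^\circ$, with $\det D\Psi<0$. Using a cutoff, choose a smooth map $F$ such that, on the tube $\|z\|\leq Z$,
$$F=g/\sigma,\qquad g(\Psi(\theta,z))=v+z.$$
The tube contains no solution, since $g_1=-1$ there.

Let $G=D(g\circ\Psi)=\diag(0,I)$, where $\circ$ here denotes composition. From $I+tDg=(D\Psi+tG)(D\Psi)^{-1}$, the tangent in the coordinates $(\theta,z)$ is
$$(D\Psi)^{-1}X=\frac{1}{|\det D\Psi|}\adj(D\Psi+tG)\,g.$$
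Write $x'=-x_1'v+y$ with $y\in H_1$. As $\epsilon\to0$, uniformly on the tube and for bounded $t$,
$$\adj(D\Psi+tG)\,g\longrightarrow\adj\begin{pmatrix}-x_1'&0\\y&tI\end{pmatrix}\begin{pmatrix}1\\z\end{pmatrix}=\begin{pmatrix}t^m\\-t^{m-1}(x'+x_1'g)\end{pmatrix}.$$
Also, $1/\gap(\Psi(\theta,z))$ tends uniformly to the function $T$ of \eqref{equ_bike}. Substitute $t=u_j/\gap$ and sum with the weights $\omega_j$. For small $\epsilon$ we obtain $\dot\theta>0$, and $dz/d\theta$ tends uniformly to the right-hand side of \eqref{equ_bike}.

Fix a small enough $\epsilon$. By Gronwall's inequality, every trajectory starting in $\Psi(\{0\}\times\mathcal B)$ goes once around the tube and returns with $z$ in the interior of $\mathcal B$. The union of these arcs is a compact forward-invariant subset of $\Omega$ with nonempty interior. A $C^1$-small change of $F$ changes $V$ by a uniformly small amount on the tube, so the same conclusion holds for all nearby maps.
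\end{proof}

\subsection{The classification}

The two kinds of traps together leave only the quadrature formulas.

\begin{theorem}[Classification]\label{thm_class}
Let $n\geq4$. A proportional rule is convergent if and only if it satisfies \eqref{equ_quad}. Otherwise it is trapped on a nonempty $C^2$-open set of maps. Moreover, every convergent proportional rule has the following properties.
\begin{enumerate}
\item It has $q\geq\lfloor n/2\rfloor$. If $n$ is odd and equality holds, it is the Gauss--Legendre formula.
\item It has $u_1<\pi^2/(n-1)^2$ and $1-u_q<\pi^2/(n-1)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm_suff}. Suppose that \eqref{equ_quad} fails. If $\beta\neq1/m$, Proposition~\ref{thm_tube} applies. If $\beta=1/m$, Lemma~\ref{thm_moments} shows that Lemma~\ref{thm_sink} applies.

(i) The inequality follows from Theorem~\ref{thm_feedback}. For $n=2q+1$, the rule has $q$ nodes and is exact up to degree $2q-1$, which characterizes the Gauss--Legendre formula \cite{szego}.

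(ii) We use a classical argument for positive quadrature. Let $k=\lfloor(n-1)/2\rfloor$, let $\mathcal L$ be the Legendre polynomial of degree $k$ on $[0,1]$, and let $u^\star$ be its largest zero. The polynomial $\mathcal L(u)^2/(u-u^\star)$ has degree $2k-1\leq n-2$, and its integral is zero by orthogonality. It is nonpositive for $u<u^\star$. If all nodes were smaller than $u^\star$, they would therefore all be among the other $k-1$ zeros of $\mathcal L$, contradicting (i). So $u_q\geq u^\star$, and by symmetry $u_1\leq1-u^\star$. Bruns' inequality \cite[Theorem 6.21.2]{szego} gives $1-u^\star\leq\sin^2(\pi/(2k+1))$, and $2k+1\geq n-1$.
\end{proof}

On the $j$-th section, $\min_i\mu_i/((\one^\top\mu)\sigma_i)=1-u_j$. Part (ii) thus says that a convergent proportional rule must use both ends of the fiber, however many sections it has. One of its barrier vectors has $\one^\top\mu>(n-1)^2\gap/\pi^2$, and one comes within relative distance $\pi^2/(n-1)^2$ of violating $\mu>0$.

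\section{Conclusion}

This paper has determined how many points of each fiber a method needs if it recomputes its barrier parameter from the current point and the current value of the map. For semialgebraic sections with arbitrary switching, and for feedback rules, convergence from almost every start on all $C^2$ maps requires $\lfloor n/2\rfloor$ sections, and this number suffices. For $n\geq4$, the convergent proportional rules are exactly the positive quadrature formulas with nodes in $(0,1)$ that are exact up to degree $n-2$.

The results concern convergence and give no bound on running time. It remains open whether sections computed from the Jacobian can lower the count. The classification for $n=3$ is also not settled here, since the loop of Section 5 need not be embeddable in the plane.

\end{document}
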